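# A dimension threshold for the density power divergence posterior in normal mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract** The $R^{(\alpha)}$-posterior of Ghosh and Basu limits the effect of observations that the model fits badly. We ask what it does when the model can fit observations arbitrarily well. We consider Dirichlet process location mixtures of spherical normals on $\mathbb R^d$, with a normal base measure and the conjugate prior on the common variance, and data from a bounded density with finite variance. For every fixed $0<\alpha<1$, the $R^{(\alpha)}$-posterior is $L^1$-consistent if and only if $d\le2$. For $d\ge3$ it is improper for all large samples when $\alpha d\ge2$. Otherwise it collapses onto a kernel density estimate with an explicit bandwidth, whose $L^1$ distance from the truth tends to 2. No fixed learning rate prevents this. If $d\ge3$ and $\alpha=t/\log n$, consistency holds below, and fails above, the positive root $t$ of $e^{(d-2)t/2}=1+dt/2$.

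**Keywords** Pseudo-posterior · Density power divergence · Dirichlet process mixture · Posterior consistency

## 1 Introduction

Ghosh and Basu (2016), hereafter GB, made the Bayes posterior robust by using the density power divergence (DPD) of Basu et al. (1998) in place of the log-likelihood. Unlike the proposal of Hooker and Vidyashankar (2014), their $R^{(\alpha)}$-posterior is additive in the data and involves no kernel density estimate. Up to a factor free of the data, an observation $x$ multiplies the prior weight of a density $f$ by $\exp\{f^\alpha(x)/\alpha\}$ instead of $f(x)$. This multiplier stays positive as $f(x)\to0$, which gives the protection against outliers.

The same multiplier grows faster than any power as $f(x)\to\infty$. This matters for normal mixtures, whose likelihood is unbounded (Kiefer and Wolfowitz 1956). The ordinary posterior copes with the unboundedness by averaging over the prior, and with conjugate priors it is consistent for smooth, light-tailed densities in every dimension (Shen et al. 2013). It is therefore natural to ask whether the robustified posterior keeps this protection against overfitting.

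We answer the question for Dirichlet process mixtures with a common bandwidth $\sigma$ and a gamma prior on $\sigma^{-r}$. For fixed $0<\alpha<1$ and a bounded true density with finite variance, consistency holds exactly when $r\ge d$. The threshold does not depend on $\alpha$. The conjugate choice $r=2$ thus works in the plane and fails in three dimensions, however small $\alpha$ is. When the posterior exists but fails, it becomes a severely undersmoothed kernel density estimate.

Section 2 sets out the model and discusses related work. Section 3 deals with existence, Sect. 4 with asymptotics for fixed $\alpha$, and Sect. 5 with $\alpha$ tending to zero. Section 6 specializes to the conjugate prior and Sect. 7 concludes. The longer proofs are in the Appendix.

## 2 The robustified posterior for normal mixtures

Let $X_1,\dots,X_n$ be i.i.d. with distribution $G$ and density $g$ on $\mathbb R^d$, and let $G_n$ be their empirical distribution. Write $\phi_\sigma$ for the $N(0,\sigma^2I_d)$ density. The model consists of the densities
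$$f(x)=f_{P,\sigma}(x)=\int\phi_\sigma(x-y)\,dP(y),$$
with a prior $\Pi$ on $(P,\sigma)$. We use the following assumptions.

(A1) $g$ is bounded and $\int|x|^2g(x)\,dx<\infty$.

(A2) $P$ is a Dirichlet process with base measure $MH$, where $M>0$ and $H$ is a nondegenerate normal distribution.

(A3) For some $r>0$, $\tau=\sigma^{-r}$ is independent of $P$ and has a gamma distribution with shape $a>0$ and rate $b>0$.

Throughout, $0<\alpha<1$. The $\alpha$-likelihood and the $R^{(\alpha)}$-posterior of GB are
$$Q_n(f)=\frac1\alpha\sum_{i=1}^nf^\alpha(X_i)-\frac n{1+\alpha}\int f^{1+\alpha},\qquad \Pi_R(A\mid X)=\frac1{Z_n}\int_Ae^{Q_n(f)}\,d\Pi ,$$
where $Z_n=\int e^{Q_n}d\Pi$. We call the posterior *consistent* if $Z_n<\infty$ for large $n$ and $\Pi_R(\|f-g\|_1>\epsilon\mid X)\to0$ in probability for every $\epsilon>0$.

We use standard properties of the Dirichlet process (Ghosal and van der Vaart 2017, Ch. 4). It has full weak support under (A2). It can be written as $P=\sum_jp_j\delta_{Y_j}$ with $p_j=V_j\prod_{i<j}(1-V_i)$, where the $V_j\sim\mathrm{Beta}(1,M)$ and $Y_j\sim H$ are independent.

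Let $\hat f_\sigma=f_{G_n,\sigma}$ be the kernel density estimate, and put
$$z=z_\sigma=(2\pi\sigma^2)^{d/2},\qquad \Lambda_\sigma=n^{1-\alpha}z^{-\alpha},\qquad \gamma=\frac{\alpha d}r,$$
$$c_\alpha=(1+\alpha)^{-d/2},\qquad \kappa=\frac1\alpha-\frac{c_\alpha}{1+\alpha},\qquad K=(2\pi)^{-\alpha d/2}\kappa .$$
Then $f_{P,\sigma}\le1/z$, $\int\phi_\sigma^{1+\alpha}=c_\alpha z^{-\alpha}$ and $\kappa\Lambda_\sigma=Kn^{1-\alpha}\tau^\gamma$. The letters $c,C$ denote positive constants that may change from line to line.

The asymptotic theory of GB concerns finite-dimensional models. The closest later work is that of Ghosh et al. (2022), who give sufficient conditions for exponential convergence of the $R^{(\alpha)}$-posterior. They require $e^{Q_n}$ to be integrable over the sample space, which fails on $\mathbb R^d$. General results for Gibbs posteriors (Zhang 2006; Grünwald and Mehta 2020; Syring and Martin 2023; Mildner 2026) give sufficient conditions in terms of exponential moments of the loss. They do not locate the point at which consistency breaks down in the present model.

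Grünwald and van Ommen (2017) exhibit an inconsistency that is caused by misspecification and repaired by a smaller learning rate. The failure found here has neither feature. It also differs from the inconsistency of Miller and Harrison (2014), which concerns the number of clusters and not the density. Frequentist DPD estimation in finite normal mixtures was studied by Fujisawa and Eguchi (2006), who showed that the objective is bounded under a mild restriction.

## 3 Existence of the $R^{(\alpha)}$-posterior

We first bound the contribution of mixing distributions close to $G_n$. Define
$$T_\sigma=n^{-2}\sum_{i\ne j}\phi_{\sqrt2\sigma}(X_i-X_j).$$
Under (A1), $\mathrm ET_\sigma\le\|g\|_\infty$. For a fixed sample of distinct points, $T_\sigma\to0$ as $\sigma\to0$.

**Lemma 1** *Assume (A2). For all $n\ge1$ and $0<\eta,\sigma\le1$,*
$$\log\int e^{Q_n(f_{P,\sigma})}d\Pi(P)\ge\Big\{\kappa-\frac{2(n\eta)^\alpha}\alpha\Big\}\Lambda_\sigma-nT_\sigma^\alpha-Cn\log\frac{2n}{\eta\sigma}-C\sum_i|X_i|^2. \tag{1}$$

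*Proof* Write $\int\hat f_\sigma^{1+\alpha}=n^{-1}\sum_i\int\phi_\sigma(x-X_i)\hat f_\sigma^\alpha(x)\,dx$. In the $i$th term, separate the $i$th kernel of $\hat f_\sigma$ from the others using $(u+v)^\alpha\le u^\alpha+v^\alpha$. Jensen's inequality then gives
$$\int\hat f_\sigma^{1+\alpha}\le c_\alpha(nz)^{-\alpha}+T_\sigma^\alpha .$$
Since $\hat f_\sigma(X_i)\ge1/(nz)$, it follows that $Q_n(\hat f_\sigma)\ge\kappa\Lambda_\sigma-nT_\sigma^\alpha$.

Let $v_j=1/(n-j+1)$ and consider the event
$$v_j-\frac\eta{4n}\le V_j\le v_j,\qquad |Y_j-X_j|\le\frac{\eta\sigma}2\qquad(j\le n).$$
Its prior probability is at least $(c\eta/n)^{n+M}\prod_j\{c(\eta\sigma)^de^{-C|X_j|^2}\}$.

The weights $(p_j)$ form the law of the first success in independent trials with success probabilities $V_j$. With probabilities $v_j$, that law is uniform on $\{1,\dots,n\}$. Coupling the trials shows that, on our event, the two laws are within $\eta/2$ in $\ell^1$. Moving a kernel by $y$ changes it by at most $|y|/\sigma$ in $L^1$ and by at most $|y|/(\sigma z)$ uniformly. Hence
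$$\|f-\hat f_\sigma\|_1\le\eta,\qquad\|f-\hat f_\sigma\|_\infty\le\eta/z. \tag{2}$$
Both densities are at most $1/z$, so
$$|Q_n(f)-Q_n(\hat f_\sigma)|\le nz^{-\alpha}(\eta^\alpha/\alpha+\eta)\le2(n\eta)^\alpha\Lambda_\sigma/\alpha .$$
This proves (1). □

**Theorem 1** *Assume (A2) and (A3), and let the observations be distinct.*

(a) *If $\alpha d<r$, then $Z_n<\infty$.*

(b) *If $\alpha d>r$, or if $\alpha d=r$ and $Kn^{1-\alpha}>b$, then $Z_n=\infty$.*

*Proof* In case (a), $Q_n\le n\tau^\gamma/\alpha$ with $\gamma<1$. In case (b), fix the sample and take $\eta$ small. For some $b'>b$, the right side of (1) then exceeds $b'\tau$ for all large $\tau$. Its exponential is not integrable against the gamma density. □

**Remark 1** Impropriety does not need infinitely many components. Let $f=(1-w)\phi_1+w\phi_\sigma(\cdot-y)$, where $w$ is uniform, $y\sim H$ and $\tau$ is as in (A3), all independent. If $|y-X_1|\le\sigma$, then
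$$Q_n\ge(w/z)^\alpha(e^{-1/2}-2nw)-2n .$$
Restricting to $1/(8n)\le w\le1/(4n)$ shows that $Z_n=\infty$ for every sample when $\alpha d>r$. Thus a proper prior does not guarantee a proper $R^{(\alpha)}$-posterior, even in a parametric model.

## 4 Asymptotic behaviour: fixed tuning parameter

A rough comparison suggests what to expect. Putting a separate kernel on each observation earns about $\kappa\Lambda_\sigma\asymp n(n\sigma^d)^{-\alpha}$, at a cost of $b\sigma^{-r}+O(n\log n)$ in log prior probability. The kernels separate once $n\sigma^d$ falls below one. At that point the cost of the bandwidth is of order $n^{r/d}$, which is below the order $n$ of the gain precisely when $r<d$. The next two theorems confirm this threshold.

**Theorem 2** *Assume (A1)–(A3) and $\alpha d<r<d$. Put*
$$\sigma_n=\Big(\frac{\alpha dK}{rb}\,n^{1-\alpha}\Big)^{-1/(r-\alpha d)} .$$
*Then, for every $\epsilon>0$,*
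$$\Pi_R\big(|\sigma/\sigma_n-1|<\epsilon,\ \|f-\hat f_{\sigma_n}\|_1<\epsilon\mid X\big)\to1\quad\text{in probability},$$
*while $\|\hat f_{\sigma_n}-g\|_1\to2$.*

The limiting bandwidth does not depend on $g$, and the theorem applies even when $g$ is a single normal density. The posterior mean of $f$, which is the analogue of the expected $R^{(\alpha)}$-posterior estimator of GB, also merges with $\hat f_{\sigma_n}$ in $L^1$.

**Theorem 3** *Assume (A1)–(A3) and $r\ge d$. Then the $R^{(\alpha)}$-posterior is consistent.*

Strong tail conditions on the bandwidth appear in early consistency proofs for the ordinary posterior (Ghosal et al. 1999; Wu and Ghosal 2010). Shen et al. (2013) showed that conjugate tails suffice for that posterior in every dimension. By Theorems 1 and 2, the condition $r\ge d$ cannot be relaxed for the robustified one.

**Remark 2** Multiplying the data by $c$, and transforming the prior accordingly, multiplies $Q_n$ by $c^{-\alpha d}$. It preserves (A1)–(A3) and $L^1$ distances. Theorems 1–3 therefore hold for the tempered posterior based on $wQ_n$, for any fixed $w>0$, with $K$ replaced by $wK$.

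The failure also occurs with a full covariance matrix.

**Theorem 4** *Assume (A1), (A2) and $d\ge3$. Let the kernel be $N(0,\Sigma)$, where $\Sigma^{-1}$ has a nondegenerate Wishart distribution independent of $P$.*

(a) *Almost surely, $Z_n=\infty$ for all $n$ if $\alpha d>2$, and for all large $n$ if $\alpha d=2$.*

(b) *If $\alpha d<2$, then $Z_n<\infty$, and $\Pi_R(\|f-g\|_1\le\epsilon\mid X)\to0$ in probability for some $\epsilon>0$.*

## 5 Asymptotic behaviour: vanishing tuning parameter

GB choose $\alpha$ empirically and point to the value of a theoretical analysis. When $r<d$, no fixed choice in $(0,1)$ works in our model. The following theorem shows how fast $\alpha$ has to decrease.

**Theorem 5** *Assume (A1)–(A3) and $r<d$. Let $\alpha=t/\log n$ with $t>0$ fixed, and let $t^*$ be the positive root of*
$$e^{(d/r-1)t}=1+\frac dr\,t .$$

(a) *If $t<t^*$, the $R^{(\alpha)}$-posterior is consistent.*

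(b) *If $t>t^*$, then $\Pi_R(\|f-g\|_1>2-\epsilon\mid X)\to1$ in probability for every $\epsilon>0$.*

The constant $t^*$ depends only on $d/r$. In this regime the gain from fitting each observation and the prior cost of placing the atoms are both of order $n\log n$, and $t^*$ is the value at which they balance.

## 6 Illustration: the conjugate prior

Table 1 evaluates the theorems at $r=2$. Its middle column uses $\alpha=0.5$, the value that GB suggest on the basis of their univariate normal example.

**Table 1** Behaviour under the conjugate prior, assuming (A1)–(A3)

| $d$ | $\alpha=0.5$ | $t^*$ |
|---|---|---|
| 1, 2 | consistent | not needed |
| 3 | collapses, with $\sigma_n\approx10.4\,b^2/n$ | 3.81 |
| 4 | improper for $n\ge14b^2$ | 1.26 |
| 5 | improper for every $n$ | 0.63 |
| 10 | improper for every $n$ | 0.11 |

There is a simple remedy that leaves the $\alpha$-likelihood untouched. By Theorem 3, placing the gamma prior on $\sigma^{-d}$ instead of $\sigma^{-2}$ gives consistency in every dimension and for every fixed $0<\alpha<1$.

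## 7 Concluding remarks

The $R^{(\alpha)}$-posterior gives a much larger reward than the ordinary posterior to densities that peak at the observations. For the normal mixtures studied here, we have determined exactly when the prior can resist this reward. A prior that is safe for ordinary Bayesian inference may have to be changed when the posterior is robustified.

We have not treated $\alpha\ge1$, the boundary value $t=t^*$, the Wishart prior in dimension two, or consistency with component-specific variances. Theorems 2, 3, 4(b) and 5 are limit statements and do not say at what sample size the limiting behaviour sets in.

## Appendix: Proofs of Theorems 2–5

All remainder terms are uniform over the region of $(P,\sigma)$ under discussion. Bounds involving the sample are asserted with probability tending to one. A region is *negligible* if its posterior probability tends to zero in probability. We write $B(x,\ell)$ for the ball with centre $x$ and radius $\ell$.

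### A.1 Two preliminary bounds

As in Shen et al. (2013), we truncate the stick-breaking series. Let $\mathcal E_N=\{\sum_{j>N}p_j\le1/n\}$. The variable $-\log\sum_{j>N}p_j$ is gamma with shape $N$ and rate $M$. Hence, for large $n$ and all $N\ge n^{2/3}$,
$$\Pi(\mathcal E_N^c)\le\frac{(M\log n)^N}{N!}\le\exp\big(-\tfrac12N\log n\big). \tag{3}$$

**Lemma 2** *Assume (A1). Let $\sigma_*$ be a deterministic sequence such that $\ell=\sigma_*\log n$ satisfies $n\ell^d\to0$, and put*
$$I=\{i:|X_i-X_j|>2\ell\text{ for all }j\ne i\}.$$
*Then $1-|I|/n=O_p(n\ell^d)$. With probability tending to one, for all $P$ and $\sigma$,*
$$\sum_if_{P,\sigma}(X_i)\le\frac{\log n}{z_{\min(\sigma,\sigma_*)}}. \tag{4}$$

*Proof* A given observation has at least $k$ others within distance $2\ell$ with probability at most $(Cn\ell^d)^k$. Taking $k=1$ gives the first claim.

Now take $k=\lfloor\log n\rfloor-1$. By a union bound, with probability tending to one no ball of radius $\ell$ contains more than $k$ observations. For $\sigma\le\sigma_*$ and every $y$, we then have
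$$\sum_ie^{-|X_i-y|^2/2\sigma^2}\le k+ne^{-(\log n)^2/2}\le\log n .$$
Integrating with respect to $P$ gives (4). A mixture with $\sigma>\sigma_*$ is also a mixture with bandwidth $\sigma_*$, which covers the remaining case. □

### A.2 Proof of Theorem 2

Here $\alpha<\gamma<1$. Put $\rho=(1-\alpha)/(1-\gamma)>1$ and $\tau_n=\sigma_n^{-r}\asymp n^\rho$. With $\xi=\tau/\tau_n$,
$$\kappa\Lambda_\sigma-b\tau=b\tau_n(\xi^\gamma/\gamma-\xi). \tag{5}$$
The function $\xi^\gamma/\gamma-\xi$ has its unique maximum $1/\gamma-1$ at $\xi=1$.

*Step 1: the denominator.* Apply Lemma 1 with $\eta=n^{-2}$ and integrate over $\tau\in[\tau_n,\tau_n+1]$. On this interval $T_\sigma\le2T_{\sigma_n}=O_p(1)$. Since $n\log n=o(\tau_n)$,
$$\log Z_n\ge b\tau_n\{1/\gamma-1-o_p(1)\}. \tag{6}$$

*Step 2: large bandwidths.* Fix $0<\delta<\rho-1$ and use Lemma 2 with $n\sigma_*^d=n^{-\delta}$. Then $\sigma_n=o(\sigma_*)$. For $\sigma\ge\sigma_*$, Jensen's inequality and (4) give
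$$Q_n\le Cn^{1+\alpha\delta}\log n=o(n^\rho).$$
By (6), this region is negligible.

*Step 3: a sharp upper bound for $\sigma\le\sigma_*$.* Put $u_i=nzf(X_i)$, so that the first term of $Q_n$ is $\Lambda_\sigma(\alpha n)^{-1}\sum_iu_i^\alpha$. By Hölder's inequality and Lemma 2,
$$n^{-1}\sum_{i\notin I}u_i^\alpha\le(1-|I|/n)^{1-\alpha}(\log n)^\alpha=o_p(1). \tag{7}$$
The balls $B_i=B(X_i,\ell)$, $i\in I$, are disjoint. Let $m_i=\int_{B_i}e^{-|X_i-y|^2/2\sigma^2}dP(y)$. Then
$$\sum_{i\in I}m_i\le1,\qquad nm_i\le u_i\le nm_i+o(1). \tag{8}$$

The Cauchy–Schwarz inequality, applied to the integral over $P$, gives
$$f(x+y)f(x-y)\ge f(x)^2e^{-|y|^2/\sigma^2}.$$
By the arithmetic–geometric mean inequality,
$$\int_{B_i}f^{1+\alpha}\ge f(X_i)^{1+\alpha}\int_{|y|\le\ell}e^{-(1+\alpha)|y|^2/2\sigma^2}dy\ge c_nz\,f(X_i)^{1+\alpha},$$
where $c_n\le c_\alpha$ is deterministic and tends to $c_\alpha$. Therefore
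$$\frac{Q_n}{\Lambda_\sigma}\le\frac1n\sum_{i\in I}\Big(\frac{u_i^\alpha}\alpha-\frac{c_nu_i^{1+\alpha}}{1+\alpha}\Big)+o_p(1).$$

The summand is concave in $u_i$, with second derivative at most $-(1-\alpha)$ on $(0,1]$. Expanding it at 1 bounds it by
$$\kappa+o(1)+(1-c_n)(u_i-1)-\tfrac12(1-\alpha)(1-u_i)_+^2 .$$
Using (8) and $c_\alpha<1$, we obtain
$$Q_n\le\kappa\Lambda_\sigma\{1+o_p(1)-c\Delta\},\qquad \Delta=1-\sum_{i\in I}m_i+\frac1n\sum_{i\in I}(1-u_i)_+^2\ge0. \tag{9}$$

Fix $0<\eta<1$ and suppose that $|\xi-1|>\eta$ or $\Delta>\eta$. By (5) and (9), there is a $c'>0$ depending on $\eta$ such that
$$Q_n-b\tau\le b\tau_n\{1/\gamma-1-c'(1+\xi)\}.$$
Integrating against $\tau^{a-1}d\tau$ and comparing with (6) shows that this region is negligible.

*Step 4: the limit.* Suppose that $\Delta\le\eta$, and let $B_i'=B(X_i,\eta^{1/4}\sigma)$. Since $\sum_Im_i\ge1-\eta$, the $P$-mass outside $\bigcup_IB_i'$ is at most
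$$\frac\eta{1-e^{-\sqrt\eta/2}}\le4\sqrt\eta .$$
Also $P(B_i)\ge m_i$, so (8) and the Cauchy–Schwarz inequality give $\sum_I(1/n-P(B_i))_+\le\sqrt\eta+o(1)$. Thus
$$\sum_{i\in I}\min\{1/n,P(B_i')\}\ge1-5\sqrt\eta-o_p(1).$$
This much of $P$ can be matched to $G_n$ by moves of length at most $\eta^{1/4}\sigma$. Hence $\|f-\hat f_\sigma\|_1\le11\eta^{1/4}+o_p(1)$. Further, $\|\hat f_\sigma-\hat f_{\sigma_n}\|_1\le\|\phi_\sigma-\phi_{\sigma_n}\|_1$, which tends to zero as $\xi\to1$. Since $\eta$ is arbitrary, the first assertion follows.

Finally, $\bigcup_{i\le n}B(X_i,\ell)$ has mass tending to one under $\hat f_{\sigma_n}$, and mass at most $Cn\ell^d\to0$ under $g$. □

### A.3 Proof of Theorem 3

Let $Q(f)=\alpha^{-1}\int f^\alpha g-(1+\alpha)^{-1}\int f^{1+\alpha}$. Then $Q(g)>0$.

*Step 1: separation.* We have
$$Q(g)-Q(f)=\int\int_{g(x)}^{f(x)}v^{\alpha-1}\{v-g(x)\}\,dv\,dx,$$
and the inner integral is nonnegative. Suppose that $\|f-g\|_1>\epsilon$. Then $\int(g-f)_+>\epsilon/2$, so $A=\{f<(1-\epsilon/4)g\}$ satisfies $G(A)\ge\epsilon/4$. On $A$ the inner integral is at least $cg^{1+\alpha}$. Choose $\eta>0$ with $G(g\le\eta)\le\epsilon/8$. Then
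$$Q(g)-Q(f)\ge c\eta^\alpha\epsilon/8. \tag{10}$$

*Step 2: the denominator.* As $\sigma\to0$, $f_{G,\sigma}\to g$ in $L^{1+\alpha}$, and so $Q(f_{G,\sigma})\to Q(g)$. By Scheffé's lemma and the bound $f\le1/z$, $Q(f_{P,\sigma})$ is continuous in $(P,\sigma)$, with the weak topology on $P$. Hence $Q$ is arbitrarily close to $Q(g)$ on sets of positive prior probability on which $\sigma$ is bounded away from zero. Jensen's inequality on such a set and the law of large numbers give
$$\log Z_n\ge nQ(g)-o_p(n). \tag{11}$$

*Step 3: a histogram bound.* Put $\lambda=\log\log n$, $h=(\lambda/n)^{1/d}$ and $q=1/(1-\alpha)$. Let $\hat g$ be the histogram on cubes of side $h$. Since $h\to0$ and $nh^d\to\infty$, we have $\|\hat g-g\|_1\to0$ in probability (Devroye and Györfi 1985, Ch. 3).

A binomial variable with mean $m$ has $(2q)$th moment at most $C(m+m^{2q})$. The expected cell counts sum to $n$ and are at most $\lambda\|g\|_\infty$, so $\mathrm E\int\hat g^{2q}\le C$. By interpolation,
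$$\|\hat g\|_{2q}=O_p(1),\qquad\|\hat g-g\|_q=o_p(1).$$

Define $\phi^+(x)=\sup_{|y|\le h\sqrt d}\phi_\sigma(x+y)$ and $f^+=P*\phi^+$. Then $f(X_i)\le f^+(x)$ for every $x$ in the cube containing $X_i$. Consequently
$$\frac1n\sum_if^\alpha(X_i)\le\int(f^+)^\alpha\hat g. \tag{12}$$
Since $\phi^+(x)=z^{-1}\exp\{-(|x|-h\sqrt d)_+^2/2\sigma^2\}$, for each fixed $0<\beta\le1$ we have
$$\int(\phi^+)^\beta\le C\sigma^{-\beta d}(\sigma+h)^d. \tag{13}$$
Moreover, $\int\phi^+\to1$ as $h/\sigma\to0$.

*Step 4: the region $\sigma\ge\lambda h$.* Here $\int f^+=1+o(1)$. Subadditivity and the inequalities of Jensen and Hölder give
$$\int(f^+)^\alpha\hat g\le\int f^\alpha g+\Big\{\|g\|_\infty\int(f^+-f)\Big\}^\alpha+\Big(\int f^+\Big)^\alpha\|\hat g-g\|_q .$$
Thus $Q_n(f)\le nQ(f)+o_p(n)$. By (10) and (11), the part of this region where $\|f-g\|_1>\epsilon$ is negligible.

*Step 5: the region $\sigma<\lambda h$.* Here $\tau\ge1$ for large $n$, so $r\ge d$ implies $\sigma^{-d}\le\tau$. By Hölder's inequality and (13),
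$$\int(f^+)^\alpha\hat g\le\|\hat g\|_q\Big(\int f^+\Big)^\alpha\le O_p(\lambda^{d+1})(\tau/n)^\alpha. \tag{14}$$

We improve this bound on $\mathcal E_N$, with $N=\lceil n/\sqrt{\log n}\,\rceil$. Write $f^+=f_1^++f_2^+$, where $f_1^+$ consists of the first $N$ atoms. For $f_2^+$, (14) holds with an extra factor $n^{-\alpha}$. For $f_1^+$, take $\beta=2\alpha/(1+\alpha)$ and use $\sum_{j\le N}p_j^\beta\le N^{1-\beta}$. Hölder's inequality, subadditivity and (13) give
$$\int(f_1^+)^\alpha\hat g\le\|\hat g\|_{2q}\Big\{N^{1-\beta}\int(\phi^+)^\beta\Big\}^{(1+\alpha)/2}\le O_p(\lambda^{d+1})\Big(\frac Nn\Big)^{(1-\alpha)/2}\Big(\frac\tau n\Big)^\alpha .$$

By (12), therefore, $Q_n\le An^{1-\alpha}\tau^\alpha$, where $A=o_p(1)$ on $\mathcal E_N$ and $A=O_p(\lambda^{d+1})$ on its complement. Young's inequality bounds $An^{1-\alpha}\tau^\alpha$ by $b\tau/2+CA^qn$. By (3), the integral of $e^{Q_n}$ over the region is at most
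$$e^{o_p(n)}+\exp\big\{O_p(n\lambda^{(d+1)q})-\tfrac12n\sqrt{\log n}\big\}.$$
Since $Q(g)>0$, (11) shows that the region is negligible. □

### A.4 Proof of Theorem 4

Set $r=2$. If $\Sigma\succeq\sigma^2I_d$, the model density equals $f_{P',\sigma}$ with $P'=P*N(0,\Sigma-\sigma^2I_d)$.

For $0<\eta,\sigma\le1$, the Wishart density shows that the event
$$\sigma^2I_d\preceq\Sigma\preceq(1+\eta^2/d)\sigma^2I_d$$
has prior probability at least $c\eta^{d(d+1)}e^{-C\sigma^{-2}}$. On this event the extra normal displacement has mean length at most $\eta\sigma$. Thus, on the event used in Lemma 1, (2) holds with $2\eta$ in place of $\eta$. It follows that
$$\log Z_n\ge\Big\{\kappa-\frac{2(2n\eta)^\alpha}\alpha\Big\}\Lambda_\sigma-C\sigma^{-2}-nT_\sigma^\alpha-Cn\log\frac{2n}{\eta\sigma}-C\sum_i|X_i|^2 .$$
Taking $\eta$ small and letting $\sigma\to0$ proves (a). In case (b), take $\eta=n^{-2}$ and let $\sigma^{-2}$ be a small multiple of $n^\rho$, with $\rho$ as in A.2. This gives $\log Z_n\ge cn^\rho$.

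For the upper bound, let $\sigma^2$ be the smallest eigenvalue of $\Sigma$. Then $\tau=\sigma^{-2}\le\operatorname{tr}\Sigma^{-1}$, so $\int e^{b'\tau}d\Pi<\infty$ for some $b'>0$. In particular, $Z_n<\infty$. Step 2 of A.2 shows that $\{\sigma\ge\sigma_*\}$ is negligible.

Suppose that $\sigma\le\sigma_*$ and $\|f-g\|_1\le\epsilon$, and define $m_i$ as in A.2 using $P'$. Then
$$\sum_{i\in I}m_i\le P'\Big(\bigcup_IB_i\Big)\le\int_{\bigcup_IB(X_i,2\ell)}f+o(1)\le\epsilon+o(1).$$
By (7), (8) and the inequalities of Jensen and Young,
$$Q_n\le C\epsilon^\alpha n^{1-\alpha}\tau^\gamma\le b'\tau+C\epsilon^{\alpha/(1-\gamma)}n^\rho .$$
This region is therefore negligible when $\epsilon$ is small. □

### A.5 Proof of Theorem 5

By Theorem 1, $Z_n<\infty$ for large $n$. Put $\chi(u)=(u^\alpha-1)/\alpha$. The posterior is unchanged if $Q_n$ is replaced by
$$L_n=Q_n-\frac n\alpha=\sum_i\chi(f(X_i))-\frac n{1+\alpha}\int f^{1+\alpha}.$$
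Uniformly for bounded $s$,
$$\chi(n^{s+o(1)})=\Big\{\frac{e^{ts}-1}t+o(1)\Big\}\log n. \tag{15}$$
Let $\mu=d/r-1$ and $\psi(s)=(e^{ts}-1)/t-1-s$. The function $\psi$ is convex, $\psi(0)=-1$, and $\psi(\mu)$ has the sign of $t-t^*$.

Parametrize the bandwidth by $n\sigma^d=n^{-s}$, so that $\tau=n^{(1+s)/(1+\mu)}$. Fix $s_1>\mu$, chosen in case (a) so that $\psi(s_1)<0$. If $s>s_1$, then $\tau>n^{1+c}$ and $L_n\le n\tau^{\alpha(1+\mu)}/\alpha\le b\tau/4$ for large $n$. This region contributes at most $C\exp(-bn^{1+c}/4)$ to $\int e^{L_n}d\Pi$, and the lower bounds (16) and (17) below make it negligible.

From now on $s\le s_1$. Then $f\le n^{1+s_1}$, so $|\chi(f)|\le C\log n$ and $\int f^{1+\alpha}\le C$.

**Part (b).** Choose $0<\delta<\mu$ with $(e^{t\delta}-1)/t<\psi(\mu)/2$, and use Lemma 2 with $n\sigma_*^d=n^{-\delta}$.

For $\tau\in[n,n+1]$, the balls $A_i=B(X_i,\sigma)$, $i\in I$, are disjoint. Their $P$-masses $w_i$, together with the remaining mass, have a Dirichlet distribution. The parameters $a_i=MH(A_i)$ satisfy $\sum_Ia_i\to0$ and $a_i\ge c\sigma^de^{-C|X_i|^2}$.

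Since $1/\Gamma(a_i)\ge a_i$, the Dirichlet density on the box $[1/(4n),1/(2n)]^I$ is at least $c\prod_Ia_iw_i^{a_i-1}$. The box thus has prior probability at least
$$c(4n)^{-M}\prod_{i\in I}(a_i\log2)\ge\exp\{-(1+\mu)n\log n-O_p(n)\}.$$
On the box, $f(X_i)\ge cn^\mu$ for all $i\in I$. The interval for $\tau$ has prior probability $e^{-O(n)}$. Hence (15) gives
$$\log\int e^{L_n}d\Pi\ge\{\psi(\mu)-o_p(1)\}\,n\log n. \tag{16}$$

If $\sigma\ge\sigma_*$, then Jensen's inequality, (4) and (15) give $L_n\le\frac12\psi(\mu)n\log n$. This region is negligible. By (3) and $L_n\le Cn\log n$, so is $\mathcal E_N^c$ with $N=\lceil n\log n\rceil$.

On the remaining region, $f$ gives mass $1-o(1)$ to $\bigcup_{j\le N}B(Y_j,\ell)$. The $G$-mass of this set is at most $CN\ell^d\to0$. This proves (b).

**Part (a).** Use Lemma 2 with $n\sigma_*^d=(\log n)^{-d-1}$. Splitting the integral according to whether $g(x)<e^{-|x|}$ shows that (A1) implies $\int g\log^2g<\infty$. Put $D_n=\sum_i\log g(X_i)-n$, so that $D_n=O_p(n)$.

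*Step 1: the denominator.* Let $P_0=(1-\eta)G+\eta N(0,I_d)$. For $\sigma\le1$ we have $|\log f_{P_0,\sigma}(x)|\le C(1+|x|^2)$. By dominated convergence,
$$\lim_{\sigma\to0}\int g\log f_{P_0,\sigma}\ge\int g\log g+\log(1-\eta).$$
Fix a small $\sigma_0$. A bound of the same quadratic form holds on a neighbourhood of $(P_0,\sigma_0)$, since $P(|y|<1)$ is bounded away from zero there. Hence $\int g\log f$ is continuous on that neighbourhood, where also $\int f^{1+\alpha}\le z^{-\alpha}=1+o(1)$. Since $\chi\ge\log$ and $\eta$ is arbitrary, Jensen's inequality and the law of large numbers give
$$\log\int e^{L_n}d\Pi\ge D_n-o_p(n). \tag{17}$$

*Step 2: the region $\sigma\le\sigma_*$.* Here $0<s\le s_1$. The balls $A_i=B(X_i,\sigma\log n)$, $i\in I$, are disjoint, and $a_i=MH(A_i)\le n^{-1-s+o(1)}$. Put $\omega=n^{-2-s_1}$. For large $n$,
$$e^{\chi(f(X_i))}\le F(P(A_i)),\qquad\text{where }F(u)=\exp\chi\{n^{1+s}(u+\omega)\}.$$

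Write $P(A_i)=W_i/W$. Here the $W_i$ are independent gamma variables with shapes $a_i$ and rate one. The total $W\ge\sum_IW_i$ is gamma with shape $M$ and is independent of the ratios. Conditioning on $1\le W\le2$ therefore leaves the law of the ratios unchanged. On that event $P(A_i)\le W_i$ and $\sum_IW_i\le2$. As $F$ is increasing,
$$\int\prod_{i\in I}F(P(A_i))\,d\Pi(P)\le Ce^{2n}\prod_{i\in I}\mathrm E\{F(W_i)e^{-nW_i}\}, \tag{18}$$
where the expectations are over the $W_i$ only.

The event $W_i\le\omega$ contributes at most $e^{\chi(2/n)}\le n^{-c}$ to the $i$th expectation. Its complement has probability at most $Ca_i\log n$. For $u\ge\omega$ and $v=nu$,
$$\log F(u)-nu\le\chi(2n^s)+(2n^s)^\alpha\chi(v)-v\le\chi(2n^s)+C,$$
because $(2n^s)^\alpha$ is bounded and $\chi(v)\le2\sqrt v$ once $\alpha\le1/2$.

By (15), each expectation in (18) is at most $n^{-c}+n^{\psi(s)+o(1)}$. By convexity, $\psi$ is negative and bounded away from zero on $[0,s_1]$. The observations outside $I$ add only $o_p(n\log n)$ to $L_n$. The region therefore contributes at most $e^{-cn\log n}$, and it is negligible by (17).

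*Step 3: comparison with a likelihood ratio when $\sigma\ge\sigma_*$.* Let $S=B(0,\log n)$ and $\tilde f=f1_S+g/\log n$. Only $O_p(n/\log^2n)$ observations lie outside $S$, so
$$\sum_i\chi(f(X_i))\le\sum_i\chi(\tilde f(X_i))+o_p(n).$$
Since $\alpha\log\tilde f\le C$,
$$\chi(\tilde f)\le\log\tilde f+C\alpha\log^2\tilde f\le\log\tilde f+C\alpha\{\log^2(g/\log n)+\log^2(e+\tilde f)\}.$$
The function $\log^2(e+u)$ is concave, and (4) gives $n^{-1}\sum_i\tilde f(X_i)\le C(\log n)^{d+2}$. The sample mean of the last term is thus $O_p\{\alpha(\log\log n)^2\}=o_p(1)$.

Jensen's inequality also gives
$$\int f^{1+\alpha}\ge|S|^{-\alpha}\Big(\int_Sf\Big)^{1+\alpha}\ge\int\tilde f-o(1).$$
Therefore
$$L_n-D_n\le\log J(f)+o_p(n),\qquad J(f)=e^{n(1-\int\tilde f)}\prod_i\frac{\tilde f(X_i)}{g(X_i)}. \tag{19}$$
For any measurable set $A$ and $\theta\ge0$, the inequality $y\le e^{y-1}$ yields
$$\mathrm E\{J(f)e^{\theta nG_n(A)}\}\le\exp\Big\{n(e^\theta-1)\int_A\tilde f\Big\}. \tag{20}$$

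*Step 4: testing.* We finish with the classical argument of Schwartz (1965) and Ghosal et al. (1999). Fix $0<\epsilon<2$ and let $N=\lfloor\beta n/\log n\rfloor$, with $\beta>0$ to be chosen.

The functions $\phi_\sigma(\cdot-y)1_S$ with $\sigma\ge\sigma_*$ have an $L^1$-net of radius $\epsilon/16$ and size at most $n^C$. Indeed, their norms are $o(1)$ unless $\sigma\le n$ and $|y|\le n^2$, and a grid of polynomial size covers that range. Rounding the weights to multiples of $n^{-2}$, we obtain a net of radius $\epsilon/8$ and size at most $e^{C\beta n}$ for $\{f1_S:P\in\mathcal E_N,\ \sigma\ge\sigma_*\}$.

Let $\mathcal A$ consist of the sets $\{g>k\}$, where $k$ runs over this net. If $f$ is in the class just covered and $\|f-g\|_1>\epsilon$, then $\int(g-f1_S)_+\ge\epsilon/2$. Hence some $A\in\mathcal A$ satisfies $\int_Af1_S\le G(A)-\epsilon/4$.

For small $\beta$, Hoeffding's inequality shows that the event
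$$\Omega_n=\{G_n(A)\ge G(A)-\epsilon/8\text{ for all }A\in\mathcal A\}$$
has probability tending to one. For the densities $f$ above, take $\theta=\epsilon/16$ in (20) and use $e^\theta-1\le\theta+\theta^2$. This gives
$$\mathrm E\{J(f)1_{\Omega_n}\}\le\exp\{-n\epsilon^2/256+o(n)\}.$$
For $P\notin\mathcal E_N$, use (3) and the bound $\mathrm EJ(f)\le1$, which is (20) with $\theta=0$. By Fubini's theorem and Markov's inequality, with probability tending to one,
$$\int_{\{\sigma\ge\sigma_*,\ \|f-g\|_1>\epsilon\}}J(f)\,d\Pi\le e^{-cn}.$$
Together with (17) and (19), this proves (a). □
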